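# How Many Grid Points Does a Reach-avoid Guarantee Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of the discretization needed to certify a stochastic system with a neural reach-avoid supermartingale (RASM). We grant the learner networks of any depth and width, and ask how many states the verifier must check to certify a probability within $\delta$ of the optimum in dimension $m$. With exact Lipschitz constants, a fixed policy costs $\Theta(\delta^{-2m})$ checks in every system with nondegenerate noise. Learning the policy as well costs $\tilde\Theta(\delta^{-5m})$ in the worst case. The original method does not use exact constants, but multiplies the norms of the layers. We prove that this makes the worst-case exponent quadratic in the dimension: it is $m^2/2+O(m)$ for a fixed policy and $m^2+O(m)$ for a learned one. The lower bounds also hold for adaptive discretizations and logarithmic certificates.

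## Introduction

Neural certificates give formal guarantees for controllers obtained by reinforcement learning. For stochastic systems, Žikelić, Lechner, Henzinger and Chatterjee (2023) introduced RASMs, which prove that a target is reached safely with probability at least $p$. Their learner proposes a policy $\pi$ and a certificate $V$. Their verifier tests, on a grid of mesh $\tau$, that $V$ decreases in expectation by a margin $\tau K$, where $K$ depends on the Lipschitz constants of both networks.

This test pulls the learner in two directions. A threshold close to the optimum requires steep networks. Steep networks enlarge the margin, and the margin is paid for in certified probability. When verification times out, it is therefore unclear whether the learner has missed a good certificate or whether no certificate passes on that grid.

We ask for the cost that no learner can avoid: *how many states must be checked to certify the optimal probability up to $\delta$, if the networks and the states are chosen as well as possible?*

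**Contributions.** For systems with regular noise, the worst-case answer is polynomial in $1/\delta$, with the following exponents.

| | Exact Lipschitz constants | Product of layer norms |
|---|---|---|
| Fixed policy | $2m$ | between $m^2/2$ and $m^2/2+3m$ |
| Learned policy, finitely many initial states | $5m$ | between $m^2$ and $m^2+9m$ |

The upper bounds use uniform grids. The lower bounds allow any placement of the states, each with its own mesh, and each is witnessed by one system for all small $\delta$. The exponent $2m$ holds for every nondegenerate system. For comparison, dynamic programming on $O(\delta^{-m})$ states approximates the optimal probability of such a system within $\delta$.

## Related Work

**Neural supermartingales** The grid test comes from Lechner et al. (2022) and was extended to reach-avoid specifications by Žikelić et al. (2023). Badings et al. (2025) observe that the Lipschitz constant of an RASM grows at least like $1/(1-p)$. They respond with logarithmic RASMs, tighter Lipschitz bounds and local refinement. The cost found here has a different cause, since our hard systems have $p\approx1/2$.

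**Existence of certificates** Xue and Ong (2026) and Xue (2026) prove that semicontinuous and continuous barrier certificates exist, under suitable assumptions, for thresholds strictly below the true probability. These are existence results for a fixed system. For deterministic systems, Bailkoski et al. (2026) give a sufficient mesh in terms of the margin and Lipschitz constant of a given certificate. We optimize over all certificates and policies. We know of no earlier matching bounds on this cost.

**Abstractions** Grid approximations with error linear in the mesh are classical for contracting Bellman operators (Chow and Tsitsiklis 1991). They give the benchmark $\delta^{-m}$.

**Norm-constrained networks** Huster, Chiang and Chadha (2018) showed that products of layer norms limit what ReLU networks can represent. E and Wojtowytsch (2020) and Jiao, Wang and Yang (2023) prove approximation lower bounds through Rademacher complexity, and we borrow this idea. The estimate of Golowich, Rakhlin and Shamir (2018), as used by Jiao et al., grows with depth and counts biases in the norm. The verifier charges for neither, so we prove the variant we need. Our constructions use the Fourier method of Barron (1993) and a staircase map as in Shen, Yang and Zhang (2020).

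## Preliminaries

The system is $x_{t+1}=f(x_t,u_t,\omega_t)$, with independent, identically distributed disturbances and $L_f$-Lipschitz $f$. Distances are measured in the $\ell_1$ norm. The state space $\mathcal X\subset\mathbb R^m$ and the action space $\mathcal U$ are compact boxes. The target $\mathcal X_t$ and the unsafe set $\mathcal X_u$ are disjoint finite unions of closed, full-dimensional boxes. The initial set $\mathcal X_0$ is a compact subset of $\mathcal C=\mathcal X\setminus(\mathcal X_t\cup\mathcal X_u)$. We write
$$PF(x,u)=\mathbb E_\omega[F(f(x,u,\omega))],\qquad P_\pi F(x)=PF(x,\pi(x)).$$

**Control and verification** In the *control problem*, $v(x)$ is the infimum over policies of the probability of failing to reach $\mathcal X_t$ before $\mathcal X_u$ from $x$. In the *verification problem*, one policy $\pi$ is given together with a Lipschitz constant $L_\pi$, and every minimum over actions is replaced by $u=\pi(x)$. Let $q^*=\sup_{\mathcal X_0}v<1$. We want to certify the threshold $p=1-q$, where $q=q^*+\delta$.

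Asymptotic notation refers to $\delta\to0$, with constants depending on the system, including $m$. A tilde hides powers of $\log(1/\delta)$.

**Assumptions** A system is *regular* if the following hold for some constant $A$.

- (R1) The function $PF$ is $A$-Lipschitz in $(x,u)$ for every Borel $F:\mathcal X\to[0,1]$.
- (R2) Each coordinate of $f(x,u,\omega)$ has density at most $A$ in the interior of the corresponding side of $\mathcal X$.
- (R3) From each initial state, some policy fails with probability at most $q^*$ and leaves $\mathcal C$ in expected time at most $A$.

A regular system is *nondegenerate* if every transition law dominates $c_0>0$ times Lebesgue measure on a fixed box $R$ whose interior meets both $\mathcal X_t$ and $\mathcal X_u$. Any Lipschitz drift with additive full-rank Gaussian noise, clipped to $\mathcal X$, is an example.

**Networks** Networks have ReLU activations $\sigma$ and arbitrary depth, width and biases. A learned policy is a network with values in $\mathcal U$. A certificate has the form $V=\operatorname{softplus}\circ\, g$ for a network $g$. For weight matrices $M_1,\dots,M_k$, the *product bound* is $\prod_l\|M_l\|$, where $\|\cdot\|$ is the $\ell_1$ operator norm. This is the Lipschitz constant used by Žikelić et al. (2023).

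## Theoretical Results

We first describe what an accepting run of the verifier produces.

**Definition 1 (Check sets).** Let $V\ge0$ satisfy $V\le1$ on $\mathcal X_0$ and $V\ge1/q$ on $\mathcal X_u$. Let $L_V,L_\pi$ be Lipschitz constants of $V,\pi$, and put $K=L_V(L_f(L_\pi+1)+1)$. A *check set* of size $N$ consists of states $\tilde x_1,\dots,\tilde x_N$ and radii $\tau_1,\dots,\tau_N>0$ that satisfy:

1. *Covering condition.* The balls $B(\tilde x_i,\tau_i)$ cover $\{x\notin\mathcal X_t:V(x)<1/q\}$.
2. *Margin condition.* $P_\pi V(\tilde x_i)<V(\tilde x_i)-\tau_iK$ for every $i$.

The function $V-P_\pi V$ is $K$-Lipschitz, so these conditions give expected decrease throughout the balls. Expectations are exact here. Bounding them from above, as an implementation does, only makes acceptance harder.

Let $N_{\rm ex}(\delta)$ be the least size of a check set when networks are assigned their exact Lipschitz constants. Let $N_{\rm pr}(\delta)$ be the least size when they are assigned their product bounds. Both minima range over all certificates and, in the control problem, over all policies.

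**Theorem 1.** *For every regular system, the verification problem satisfies*
$$N_{\rm ex}=O(\delta^{-2m}),\qquad N_{\rm pr}=O(\delta^{-m^2/2-3m}).$$
*If $\mathcal X_0$ is finite, the control problem satisfies*
$$N_{\rm ex}=O(\delta^{-5m}),\qquad N_{\rm pr}=O(\delta^{-m^2-9m}).$$
*Uniform grids attain all four bounds.*

Full proofs are in the Appendix. The certificate approximates the optimal failure probability with a toll of order $\delta$ added per step. The policy is constant on cells of side about $\delta$. It changes action inside walls of width about $\delta^2$, where the certificate concedes failure.

**Theorem 2.** *In a nondegenerate system, for either problem, any pair $(\pi,V)$ with a check set of size $N$ satisfies*
$$L_V=\Omega(1/\delta),\qquad N=\Omega\big((K/\delta)^m\big).$$
*In particular, $N_{\rm ex}=\Theta(\delta^{-2m})$ for the verification problem of every nondegenerate system.*

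The function $\min\{1,qV\}$ lies above $v$, and the volume between their graphs over $R$ is $O(\delta)$. Bridging the jump of $v$ at the boundary of the target uses volume of order $1/L_V$. The margins use volume of order at least $KN^{-1/m}$, wherever the states are placed.

**Theorem 3.** *For every $m\ge1$ there are nondegenerate systems with one initial state and $q^*=1/2$ of the following kinds.*

1. *A linear system with a fixed Lipschitz policy, for which $N_{\rm pr}=\tilde\Omega(\delta^{-m^2/2})$.*
2. *A control problem with scalar action, for which $N_{\rm ex}=\tilde\Omega(\delta^{-5m})$ and $N_{\rm pr}=\tilde\Omega(\delta^{-m^2})$.*

In the control problem, the better of two actions changes from cell to cell at scale $\delta$, and intermediate actions are bad. The policy must switch within width $\delta^2$, and the certificate must rise and fall within the same width. Each network thus contributes $\delta^{-2}$ to $K/\delta$, which explains the exponent $5$.

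For the product bound, we choose the pattern of cells at random. A network that reproduces $n$ random signs has product bound at least about $\sqrt n$, whatever its true slope. Here $n\approx\delta^{-m}$, and in the control problem both networks must reproduce the pattern.

**Comparison to logarithmic RASMs** The lower bounds also hold for the discrete RASM and logRASM tests of Badings et al. (2025), as we show in the Appendix. Those for $N_{\rm ex}$ apply to any sound global Lipschitz estimate. Those for $N_{\rm pr}$ survive weighting the hidden layers, but we do not claim them for the averaged-operator estimate of that paper.

**Smooth systems** For every integer $s\ge1$, the closed-loop dynamics in part 1 and the dynamics in part 2 can be given Lipschitz derivatives of order $s-1$. The three exponents in Theorem 3 then become $m^2/(2s)$, $(3+2/s)m$ and $m^2/s$. No fixed order of smoothness removes the quadratic growth.

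## Conclusion

We determined the worst-case exponent of the number of checks for Lipschitz-based RASM verification. It is exact for exact Lipschitz constants, and known to leading order in $m$ for the product bound. Better training and larger networks cannot remove these costs. The way Lipschitz constants are computed decides whether the exponent is linear or quadratic in the dimension. The linear terms in the right column of the table remain open. Verifiers that use local slopes fall outside our lower bounds.

## References

- Arora, Basu, Mianjy, Mukherjee. 2018. Understanding deep neural networks with rectified linear units. ICLR.
- Badings, Koops, Junges, Jansen. 2025. Policy verification in stochastic dynamical systems using logarithmic neural certificates. CAV.
- Bailkoski, Cano, Giacobbe, Henzinger, Kueffner. 2026. Neural certificate distillation. arXiv:2612.21096.
- Barron. 1993. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory.
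- S. Chatterjee. 2005. An error bound in the Sudakov–Fernique inequality. arXiv preprint.
- Chow, Tsitsiklis. 1991. An optimal one-way multigrid algorithm for discrete-time stochastic control. IEEE Trans. Autom. Control.
- E, Wojtowytsch. 2020. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
- Golowich, Rakhlin, Shamir. 2018. Size-independent sample complexity of neural networks. COLT.
- Huster, Chiang, Chadha. 2018. Limitations of the Lipschitz constant as a defense against adversarial examples. ECML PKDD Workshops.
- Jiao, Wang, Yang. 2023. Approximation bounds for norm constrained neural networks with applications to regression and GANs. Appl. Comput. Harmon. Anal.
- Lechner, Žikelić, K. Chatterjee, Henzinger. 2022. Stability verification in stochastic control systems via neural network supermartingales. AAAI.
- Shen, Yang, Zhang. 2020. Deep network approximation characterized by number of neurons. Commun. Comput. Phys.
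- Xue. 2026. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973.
- Xue, Ong. 2026. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318.
- Žikelić, Lechner, Henzinger, K. Chatterjee. 2023. Learning control policies for stochastic systems with reach-avoid guarantees. AAAI.

# Appendix

## Facts about ReLU Networks

Define the *path bound* $\Lambda(g)=\big\||M_k|\cdots|M_1|\big\|$, with absolute values taken entrywise. It is at most the product bound, and positive rescaling of hidden neurons does not change it.

Conversely, every network can be rescaled to have product bound $\Lambda(g)$. Multiply each hidden neuron by the total absolute weight of its paths to the outputs, and divide its outgoing weights by that number, deleting the neuron if the number is zero. The first matrix then has norm $\Lambda(g)$ and all others have norm $1$.

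The path bound is subadditive under sums and submultiplicative under composition. Identity layers cost nothing on bounded domains. The map $\operatorname{clip}_{[a,b]}(y)=b-\sigma(b-a-\sigma(y-a))$ has path bound $1$. A piecewise linear function on an interval is a network with path bound at most its absolute initial slope plus the total variation of its slope.

**Lemma 1.** *Let $D\ge2$ be an integer.*

1. *An $O(1)$-Lipschitz function on $[0,1]^m$ is within $1/D$ of a network with Lipschitz constant $O(1)$, and of a network with $\Lambda=O(D^{m/2+1})$.*
2. *Values of size $O(1)$ on the grid $\{0,1/D,\dots,1\}^m$ are matched within $1/D$ by a network with Lipschitz constant $O(D)$, and by a network with $\Lambda=O(D^{m/2+2})$.*

*Proof.* For the Lipschitz claims, interpolate linearly on the standard triangulation of a cubic grid. Every continuous piecewise affine function with finitely many pieces is a ReLU network (Arora et al. 2018).

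For the path bounds, a sinusoid of frequency $k\in\mathbb Z^m$ is a uniform limit on the cube of networks with $\Lambda=O(\|k\|^2)$. Indeed, we interpolate the cosine on an interval of length $O(\|k\|)$ and compose with a linear form of norm $O(\|k\|)$. So a trigonometric polynomial with coefficients $c_k$ is a uniform limit of networks with $\Lambda=O(\sum_k\|k\|^2|c_k|)$.

In part 1, extend the function by reflection to period $2$ and convolve with a product of Jackson kernels of degree $O(D)$. The result is within $1/(2D)$ and remains $O(1)$-Lipschitz. Parseval's identity gives $\sum\|k\|^2|c_k|^2=O(1)$, and Cauchy–Schwarz gives the claim.

In part 2, pad the values with zeros and take their discrete Fourier expansion on $\mathbb Z_{2D}^m$. Its real part interpolates them. The degree is $O(D)$ and $\sum|c_k|^2=O(1)$, so Cauchy–Schwarz applies again. ∎

**Lemma 2.** *For $n\ge2$, points $z_1,\dots,z_n\in[0,1]^m$ and independent uniform signs $\xi_i$,*
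$$\mathbb E\sup_{\Lambda(g)\le1}\frac1n\sum_i\xi_i\big(g(z_i)-g(0)\big)\le C_m\sqrt{\frac{\log n}{n}}.$$

We prove this auxiliary estimate at the end.

## Proof of Theorem 1

Rescale $\mathcal X$ to $[0,1]^m$, which changes only constants. Let $D$ be a large integer, $\epsilon=1/D$ and $\eta>0$. We will choose $\epsilon$ and $\eta$ of order $\delta$.

**Value function with a toll** Let $w_0$ be $0$ on $\mathcal X_t$ and $1$ elsewhere. Keep these values outside $\mathcal C$, and on $\mathcal C$ put
$$w_{k+1}=\min\{1,\eta+\min_uPw_k(\cdot,u)\}.$$
The sequence decreases to a limit $w$. Since infima commute, $w$ agrees on $\mathcal C$ with
$$\hat w=\min\{1,\eta+\min_uPw(\cdot,u)\}.$$
By (R1), the minimum is attained and $\hat w$ is $O(1)$-Lipschitz on $\mathcal X$, uniformly in $\eta$.

Let $T$ be the exit time from $\mathcal C$. Backward induction gives, for every policy,
$$w_k(x)\le\mathbb P_x[\text{no success by time }k]+\eta\,\mathbb E_x[\min\{T,k\}].$$
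By (R3), $w\le q^*+A\eta$ on $\mathcal X_0$.

**Policy** In the verification problem, skip this step and put $\chi_w=0$. Otherwise, for $j=1,\dots,D$, choose $b_j$ in the middle third of $[(j-1)/D,j/D]$, at distance more than $2D^{-2}$ from every coordinate of every initial state. This is possible for large $D$ because $\mathcal X_0$ is finite.

Let $S$ rise linearly from $(j-1)/D$ to $j/D$ on each ramp $[b_j-D^{-2},b_j+D^{-2}]$, and be constant on the intervals outside the ramps. Apply $S$ coordinatewise. It has Lipschitz constant $O(D)$ and path bound $O(D^2)$.

Let $H$ be a network from Lemma 1(2) that approximates a minimizer of $Pw(z,\cdot)$ at each grid point $z$, and set $\pi=\operatorname{clip}_{\mathcal U}\circ H\circ S$. By (R1), if no coordinate of $x$ lies on a ramp, then
$$P_\pi w(x)\le\min_uPw(x,u)+O(\epsilon).\tag{1}$$

Let $\theta$ equal $1$ on the ramps, vanish at distance at least $2D^{-2}$ from all $b_j$, and be linear in between. Put $\chi_w(x)=\sum_i\theta(x_i)$. This function vanishes on $\mathcal X_0$. It has Lipschitz constant $O(D^2)$ and path bound $O(D^3)$.

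**Certificate** Call a face of a target or unsafe box *inner* if it does not lie in $\partial\mathcal X$. For each target box $B$, obtain $B^-$ by moving its inner faces inward by $\epsilon$. Put
$$\chi_t=\sum_{B\text{ target}}\sigma\big(1-D\operatorname{dist}(\cdot,B^-)\big),\qquad \chi_u=\sum_{B\text{ unsafe}}\sigma\big(1-D\operatorname{dist}(\cdot,B)\big).$$
The distance to a box is a sum of $2m$ ReLUs, so both functions have path bound $O(D)$. Note that $\chi_t=0$ outside $\mathcal X_t$.

Take a network $g_0$ within $\epsilon$ of $\hat w$ from Lemma 1(1), and define
$$W=2\epsilon+\operatorname{clip}_{[0,1]}(g_0+2\chi_u+2\chi_w-2\chi_t).$$
Then $W=1+2\epsilon$ on $\mathcal X_u$, and $W\ge\hat w+\epsilon$ outside $\mathcal X_t$. For large $D$, we also have $W\le q^*+A\eta+3\epsilon$ on $\mathcal X_0$.

Moreover, $W\le w+3\epsilon$, except where $\chi_w>0$ or within distance $\epsilon$ of the hyperplane of an inner face. By (R2), each transition enters this exceptional set with probability $O(\epsilon)$. Hence
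$$P_\pi W\le P_\pi w+O(\epsilon).\tag{2}$$

Suppose that $x\notin\mathcal X_t$ and $W(x)<1+\epsilon$. Then $\hat w(x)<1$ and $\chi_w(x)<1$. By (1) and (2),
$$P_\pi W(x)\le\hat w(x)-\eta+C\epsilon,$$
with $C$ independent of $\eta$. Choose $\eta=(C+1)\epsilon$, and then $D=\Theta(1/\delta)$ with $A\eta+4\epsilon\le\delta$. We obtain:

- $W\le q-\epsilon$ on $\mathcal X_0$;
- $W\ge1+\epsilon$ on $\mathcal X_u$;
- $P_\pi W\le W-\epsilon$ on $\{W<1+\epsilon\}\setminus\mathcal X_t$.

Let $\zeta$ be a fine piecewise linear interpolant of the inverse of softplus on the range of $W/q$. That inverse is increasing and concave, with slope $O(D)$ on this range, so $\Lambda(\zeta)=O(D)$. For a fine enough interpolation, $\operatorname{softplus}\circ\,\zeta$ is $2$-Lipschitz and within $\epsilon/8$ of the identity. Put $V=\operatorname{softplus}(\zeta(W/q))$.

**Grid** Take a uniform grid whose mesh satisfies $q\tau K\le c\epsilon$ for a small constant $c$. On each cell, $qV$ and $q(V-P_\pi V)$ vary by $O(c\epsilon)$. Consider a cell that meets the complement of $\mathcal X_t$ and contains a state with $V\le1/q$. Then $W<1+\epsilon$ on this cell. At its vertices,
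$$q(V-P_\pi V)\ge3\epsilon/4-O(c\epsilon)>q\tau K.$$
These vertices form a check set. The remaining slack also absorbs errors of size $O(\tau L_V)$ in the bounds on $V$ over cells, including initial and unsafe cells.

The grid has $O((DqK)^m)$ points, and the construction gives the following orders.

| Case | $qL_V$ | $L_\pi$ | $DqK$ |
|---|---|---|---|
| Verification, exact | $D$ | $1$ | $D^2$ |
| Verification, product | $D^{m/2+2}$ | $1$ | $D^{m/2+3}$ |
| Control, exact | $D^2$ | $D^2$ | $D^5$ |
| Control, product | $D^{m/2+2}+D^4$ | $D^{m/2+4}$ | at most $D^{m+9}$ |

This proves the theorem. ∎

## Proof of Theorem 2

By nondegeneracy, each transition enters each of $\mathcal X_t$ and $\mathcal X_u$ with probability at least some $\kappa>0$. The Bellman operator is therefore a contraction. On $\mathcal C$ we have $v=\min_uPv(\cdot,u)$ and $\kappa\le v\le1-\kappa$, and $v$ is Lipschitz there by (R1). Choose $x_0\in\mathcal X_0$ with $v(x_0)=q^*$.

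**The excess of a certificate** From now on, let $W=\min\{1,qV\}$ and $\Delta=W-v$. We have $W\ge P_\pi W$ on $\mathcal C$. This is trivial where $W=1$, and elsewhere it follows from the check set. On $\mathcal C$,
$$\Delta=(W-P_\pi W)+(P_\pi v-v)+P_\pi\Delta,\tag{3}$$
and the first two terms are nonnegative.

Outside $\mathcal C$ we have $\Delta\ge0$. If $e=\inf\Delta$ were negative, (3) would give $e\ge(1-2\kappa)e$, which is impossible. So $\Delta\ge0$ everywhere, and all three terms in (3) are nonnegative. Since $W(x_0)\le q$,
$$c_0\int_R\Delta\le P_\pi\Delta(x_0)\le\Delta(x_0)\le\delta.\tag{4}$$

**The boundary of the target** The interior of $R$ meets both $\mathcal X_t$ and its complement. So it contains a cube bisected by a flat piece of $\partial\mathcal X_t$, with one half in $\mathcal X_t$ and the other in $\mathcal C$. By continuity, $W\ge\kappa$ on the bisecting face. On the target side, $\Delta=W\ge\kappa/2$ within distance $\kappa/(2L_V)$ of that face. By (4), $\min\{1,1/L_V\}=O(\delta)$, and so $L_V=\Omega(1/\delta)$.

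**The margins** Fix a closed cube $Q$ in the interior of $R\cap\mathcal C$, and let $G=\{x\in Q:W(x)<1\}$. We have $\Delta\ge\kappa$ on $Q\setminus G$. By (4), $|G|\ge|Q|/2$ for small $\delta$.

Keep only the balls of the check set that meet $G$. Each satisfies
$$\tau_iK<V(\tilde x_i)\le1/q+\tau_iL_V.$$
Since $K\ge(1+L_f)L_V$, $L_f>0$ and $q\ge\kappa$, this gives $\tau_iK=O(1)$, and hence $\tau_i=O(\delta)$. For small $\delta$, these balls lie in $R\cap\mathcal C$.

On $B(\tilde x_i,\tau_i/2)$ we have $V-P_\pi V\ge\tau_iK/2$. At a point of this ball, either $W=1$ and $\Delta\ge\kappa$, or $W=qV$ and (3) gives $\Delta\ge q\tau_iK/2$. In both cases,
$$\Delta=\Omega(\tau_iK)\quad\text{on }B(\tilde x_i,\tau_i/2).\tag{5}$$

By Vitali's covering lemma, there is a disjoint subfamily whose triples cover $G$. Summing over this subfamily, $\sum\tau_i^m=\Omega(1)$. By (4) and (5), $K\sum\tau_i^{m+1}=O(\delta)$. Hölder's inequality gives
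$$\Big(\sum\tau_i^m\Big)^{m+1}\le N\Big(\sum\tau_i^{m+1}\Big)^m,$$
so $N=\Omega((K/\delta)^m)$. The last claim follows from $K\ge L_V$ and Theorem 1. ∎

## Proof of Theorem 3

**The systems** Let $\mathcal X=[-2,3]\times[0,1]^{m-1}$, with $\mathcal X_t=\{x_1\le0\}$ and $\mathcal X_u=\{x_1\ge1\}$. The initial state is $e_1/4$. Let $\omega$ be uniform on $[-1,2]\times[0,1]^{m-1}$, and put
$$f(x,u,\omega)=\omega+r(x,u)e_1,$$
where $r$ is Lipschitz and $|r|\le1/2$. Such a system is nondegenerate, with $R=[-1/2,3/2]\times[0,1]^{m-1}$ and $c_0=1/3$.

For $j\ge2$, place disjoint cubes $Q_j$ of side $a_j=1/(2j^2)$ in $\mathcal C\cap\{x_1\ge1/2\}$. Divide $Q_j$ into cubic cells of side $h_j=2^{-j}a_j$. Group these cells into $n_j=2^{jm-1}$ pairs, adjacent in direction $e_1$. Give the two cells of each pair opposite signs, and let $\xi(x)$ be the sign of the cell containing $x$.

We can orient the pairs so that every network $F$ satisfies
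$$\frac1{|Q_j|}\int_{Q_j}\xi F\le C_m\Lambda(F)\sqrt{\frac{\log n_j}{n_j}}.\tag{6}$$
To see this, orient them independently at random. Let $z_i$ be the lower corner of pair $i$, and $\xi_i$ the sign of its first cell. The left side of (6) is the average over $y\in[0,h_j]^m$ of
$$\frac1{2n_j}\sum_i\xi_i\big(F(z_i+y)-F(z_i+h_je_1+y)\big).$$
Two applications of Lemma 2 bound its expected supremum over $\Lambda(F)\le1$. So some orientation satisfies (6).

Fix a smooth bump with values in $[0,1]$, supported in the open unit cube and equal to $1$ on a set of volume at least $0.9$. On each cell of $Q_j$, let $\phi$ be the rescaled bump times $\xi\gamma_j$, where $\gamma_j=h_j$. Put $\phi=0$ elsewhere. Then $\phi$ is Lipschitz, $|\phi|\le1/32$ and $\int\phi=0$.

For part 1, take $\mathcal U=[-1/2,1/2]$, $r=u$ and the fixed policy $\pi=\phi$. For part 2, take $\mathcal U=[-1,1]$ and
$$r=\phi+\rho,\qquad\rho(x,u)=|\phi(x)|-u\phi(x)+\frac{1-u^2}4.$$
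Here $\min_u\rho(x,u)=0$ for every $x$. In both systems, substitution into the Bellman equation gives
$$v=\frac12+\frac\phi3\ \text{ on }\mathcal C,\qquad Pv=\frac12+\frac r3.$$
So $q^*=1/2$. By (4), any pair $(\pi,V)$ with a check set has $\int_R\Delta\le3\delta$. In part 2, (3) also gives
$$\Delta(x)\ge\rho(x,\pi(x))/3\quad\text{on }\mathcal C.\tag{7}$$

**Choosing the scale** Take the largest $j$ with $\gamma_ja_j^m\ge180\delta$, and drop the index. Then $j=O(\log(1/\delta))$, $\gamma=\tilde\Theta(\delta)$ and $n=\tilde\Theta(h^{-m})$.

Call $x\in Q$ *good* if $|\phi(x)|=\gamma$ and $\Delta(x)\le\gamma/6$. By Markov's inequality, the second condition fails on volume at most $18\delta/\gamma\le0.1a^m$. So good points fill at least $80\%$ of $Q$. At a good point,
$$\xi\cdot(W-1/2)\ge\gamma/6,\qquad\text{and in part 2 also}\qquad\xi\pi\ge1/2.\tag{8}$$
The second inequality follows from (7), which gives $\gamma(1-\xi\pi)\le\gamma/2$.

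**Exact constants** In part 2, consider the segments of length $2h$ that cross a pair of cells in direction $e_1$. If one half of a segment contains no good point, then at least half of the segment is bad. Thus at least $60\%$ of the segments have good points in both halves. Their total cross-section is at least $0.3a^m/h$.

By (8), on each such segment $\pi$ passes between $-1/2$ and $1/2$. So $|\pi|\le1/2$ on a length of at least $1/L_\pi$, and there $\Delta\ge1/16$ by (7).

Furthermore, $\Delta\ge1/12$ at a zero of $\pi$, while $\Delta\le1/24$ at a good point. Since $\Delta$ is $O(L_V)$-Lipschitz on $\mathcal C$, we have $\Delta\ge1/24$ on a length $\Omega(1/L_V)$ of the segment. Integrating over these segments,
$$\frac{a^m}h\max\Big\{\frac1{L_\pi},\frac1{L_V}\Big\}=O(\delta).$$
Both constants are therefore $\tilde\Omega(1/(h\delta))$. Theorem 2 gives
$$N_{\rm ex}=\tilde\Omega\big((h^2\delta^3)^{-m}\big).$$

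**Product bounds** Write $W=\psi\circ g$, where $\psi=\min\{1,q\operatorname{softplus}\}$ is nondecreasing and $1$-Lipschitz. Choose $c$ with $\psi(c)=1/2$. By (8), the network $\operatorname{clip}_{[-1,1]}(6(g-c)/\gamma)$ equals $\xi$ at all good points. In part 2, so does $\operatorname{clip}_{[-1,1]}(2\pi)$.

For each of these networks, the left side of (6) is at least $0.8-0.2=0.6$. Consequently,
$$\Lambda(g)=\tilde\Omega(\gamma h^{-m/2}),\qquad\text{and in part 2}\qquad\Lambda(\pi)=\tilde\Omega(h^{-m/2}).$$
Product bounds are at least path bounds. Theorem 2 now gives $N_{\rm pr}=\tilde\Omega(h^{-m^2/2})$ in part 1 and $N_{\rm pr}=\tilde\Omega(h^{-m^2})$ in part 2. Since $h=\gamma=\tilde\Theta(\delta)$, the theorem follows. ∎

## Extensions

**Smooth systems** Use heights $\gamma_j=h_j^s$. Both $\phi$ and $|\phi|$ then have Lipschitz derivatives of order $s-1$. The proof is unchanged until its last sentence, where now $h=\tilde\Theta(\delta^{1/s})$.

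**The tests of Badings et al.** These tests use cubes of $\ell_\infty$ radius $\tau_i/m$ and the constant $K'=L_VL_f(L_\pi+1)$. Let $V_i^-$ be a lower bound for $V$ on cube $i$. The ordinary test is
$$P_\pi V(\tilde x_i)<V_i^--\tau_iK'.$$
In the logarithmic test, $V=e^g$, the constant $L_V$ refers to $g$, and the condition is
$$P_\pi V(\tilde x_i)<e^{-\tau_iK'}V_i^-.$$

For a cube meeting $G$, we have $V_i^-<1/q$ and $P_\pi V\ge\kappa/q$. So $\tau_iK'=O(1)$ under either test. On the concentric cube of half the size, the tests give $V-P_\pi V\ge\tau_iK'/2$ and $P_\pi V\le e^{-\tau_iK'/2}V$, respectively. Since $W\ge\kappa$ on $\mathcal C$, both imply (5) on that cube, with $K'$ in place of $K$.

In the logarithmic case, $W=\psi\circ g$ with $\psi(y)=\min\{1,qe^y\}$, which is again nondecreasing and $1$-Lipschitz. The remaining steps of both lower bounds are unchanged.

**Infinite initial sets** The control part of Theorem 1 needs some restriction on $\mathcal X_0$. Take $r=\rho$ above, so that $v=1/2$ on $\mathcal C$. Let $\mathcal X_0$ be a segment whose endpoints have $\phi=\gamma_2$ and $\phi=-\gamma_2$. A continuous policy either vanishes on $\mathcal X_0$ or has the wrong sign at an endpoint. From some initial state, it therefore fails with probability at least $q^*+\gamma_2/3$.

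## Proof of Lemma 2

**Trees** Consider finite trees in which each node carries a function on $[0,1]^m$ and a closed interval containing its range. There are three kinds of nodes.

- A *leaf* carries a constant or a function $\pm x_j+b$, together with its range.
- An *average* takes the same convex combination of its children's functions and intervals.
- A *clip* clips the function of its only child to a subinterval of the child's interval. Its *cut* is the resulting loss of interval length.

All intervals have length at most $1$. The set of root functions is convex, and it is closed under negation, addition of constants and $\sigma$. By induction over layers, a neuron whose paths from the inputs have total absolute weight $\ell>0$ computes $\ell$ times a root function. Hence $g/m$ is a root function whenever $\Lambda(g)\le1$.

**Removing clips** Put $\eta=n^{-1/2}$, and descend from the root with a counter initially equal to $\eta$. If the cut of a clip is at most the counter, delete that clip and subtract its cut from the counter. Otherwise, keep the clip and reset the counter to $\eta$.

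By induction from the leaves, the new function at a node reached with counter $\alpha$ takes values within $\alpha$ of the old interval, and differs from the old function by at most $\eta$. For a deleted clip, the second claim follows from
$$|y-\operatorname{clip}_Iz|\le\max\{|y-z|,\operatorname{dist}(y,I)\}.$$
The other cases are immediate.

Choose a path from the root at random, using the weights of the averages. Its expected total cut is at most $1$. Each kept clip ends a stretch of total cut greater than $\eta$. So the path contains more than $n$ kept clips with probability at most $1/(n\eta)=\eta$. Replace every $(n+1)$-st kept clip by a constant from its interval. This changes the root function by at most $\eta$.

Finally, recompute the intervals from the leaves. Intersect each clipping interval with the interval of the child, or use a constant leaf if they are disjoint. We conclude that every root function is within $2/\sqrt n$ of one whose tree has at most $n$ clips on each path.

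**Gaussian comparison** We use the Sudakov–Fernique inequality with means (Chatterjee 2005). If finite Gaussian families $(X_i)$ and $(Y_i)$ have $\mathbb EX_i=\mathbb EY_i$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$. This extends to the separable families below by finite approximation.

Represent a node by $(y,a,b)$, where $y\in\mathbb R^n$ lists its values at the points $z_i$ and $[a,b]$ is its interval. Let $\bar y$ be the mean of the entries of $y$. Let $\Gamma\in\mathbb R^n$ and $G_2,G_3\in\mathbb R$ be independent standard Gaussians. Put $G_1=\langle\Gamma,\mathbf 1\rangle/\sqrt n$ and $\beta=\sqrt{2\log n}$. Define
$$Z(y,a,b)=\frac{\langle\Gamma,y-\bar y\mathbf 1\rangle}{\sqrt n}+G_1(\bar y-a)+G_2(b-\bar y)+3\beta(b-a).$$
The first two terms sum to $\langle\Gamma,y-a\mathbf 1\rangle/\sqrt n$.

For a set $\mathcal A$ of such triples, let $\mu(\mathcal A)=\mathbb E\sup_{\mathcal A}Z$. Since $Z$ is linear, taking convex hulls does not change $\mu$. Adding a constant to a node does not change $Z$, so the set of leaves has $\mu\le3\beta+O(1)$.

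Now enlarge $\mathcal A$ by all clips that raise $a$ by some $t\in[0,b-a]$. Such a clip changes $\bar y$ by at most $t\le1$. The new value of $Z$ is therefore at most $X+(|G_1|-\beta)^++(|G_2|-\beta)^+$, where
$$X=\frac{\langle\Gamma,\max\{y-a\mathbf 1,t\mathbf 1\}\rangle}{\sqrt n}+G_2(b-\bar y)+3\beta(b-a)-\beta t.$$
Condition on $G_2$, and compare $X$ with $Y=Z(y,a,b)+(G_3-\beta)t$. Their means agree. Their increments are ordered as required, because
$$\big(\max\{z,t\}-\max\{z',t'\}\big)^2\le(z-z')^2+(t-t')^2.$$
Hence $\mu$ increases by at most $3\,\mathbb E(|G_1|-\beta)^+\le3e^{-\beta^2/2}=3/n$.

The law of the process $Z$ is invariant under $(y,a,b)\mapsto(-y,-b,-a)$, so the same bound holds for clips that lower $b$. After $n$ rounds of both operations and convex hulls, we find that trees with at most $n$ clips on each path have $\mu\le3\beta+O(1)$.

For every $c\in[a,b]$, and in particular for the value of the root function at $0$,
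$$\langle\Gamma,y-c\mathbf 1\rangle/\sqrt n\le Z+|G_1|+|G_2|.$$
By Jensen's inequality, replacing $\Gamma$ by uniform signs increases the expected supremum by at most a factor of $2$. Dividing by $\sqrt n$, adding the error $4/\sqrt n$ from removing clips, and multiplying by $m$ proves the lemma. ∎
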